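# Reliable Reinforcement Learning in Arbitrary MDPs with a Logarithmic Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Reliable Policy Iteration (RPI) keeps its critic below its own Bellman backup, so that the critic certifies a lower bound on the return. However, RPI needs the model, and its limit is not guaranteed to be the best certificate in the function class. We remove both limitations in entropy-regularized RL by taking the critic to be the *logarithm* of a linear function. For such critics, an exact identity shows that the ordinary on-policy temporal-difference (TD) direction points toward every certificate that promises more than the current policy earns. RL thereby reduces to online linear optimization. One Newton step per episode yields non-decreasing lower bounds on the return that reach the best certified value after polynomially many episodes. This holds in *every* MDP, without realizability, Bellman completeness, coverage, or a simulator. Under realizability alone, plain soft Q-learning converges globally. Finally, if the logarithm is scaled by $2m$ times the temperature, the sample complexity with $d$ features is $d^m$ up to logarithmic factors.

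## 1 INTRODUCTION

With Function Approximation (FA), Policy Iteration (PI) and Q-learning can oscillate or settle on poor policies (Bertsekas, 2011; Gopalan and Thoppe, 2025). Eshwar et al. (2026) address this with RPI, whose critics obey a Bellman *inequality*. We call such a critic a *certificate*, because it lower-bounds the return of its own policy whatever the function class.

RPI's guarantee concerns safety more than progress. Its evaluation step has one constraint per state-action pair and needs the transition kernel. Its iterates may stall. The convergence rate of its conservative variant assumes both coverage and a class that approximates the value of every policy.

Two questions follow. (i) Can one efficiently earn as much as the *best* certificate in the class promises? (ii) Can this be done from trajectories alone, with no assumption on the dynamics? For linear critics the answer is no, even if the class contains the optimal Q-function (Weisz et al., 2021a; Kane et al., 2022).

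We show that both answers become yes once the problem is entropy-regularized and the linear critic is passed through a logarithm. Our contributions are as follows.

1. **A performance-difference identity:** The shortfall of a policy relative to any certificate is at most a *linear* function of the on-policy TD direction (Lemma 3.2).

2. **Guarantees for soft Q-learning:** Every fixed point of the on-policy algorithm matches the best certificate. Under realizability, the iterates converge to the optimum from any initialization (Theorem 3.4).

3. **Polynomial-time reliable learning:** Algorithm 1 updates policies conservatively and reports non-decreasing lower bounds on the return. These reach the best certified value after a number of episodes that is polynomial in the dimension, horizon, inverse temperature and inverse accuracy (Theorem 3.5). This is our main result.

4. **Sharpness:** We determine the exact exponent of the dimension as the logarithm is flattened toward a linear link (Theorem 3.7).

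## 2 RELATED WORK

**Bellman Inequalities.** Approximate linear programming (de Farias and Van Roy, 2003) uses the inequality opposite to RPI's. That constraint is convex, but it does not lower-bound the return of any policy. Petrik and Zilberstein (2010) optimize policy-loss bounds through NP-hard bilinear programs.

**Efficient RL under Structural Assumptions.** Most polynomial bounds restrict how the dynamics interact with the class. Examples are low Bellman rank (Jiang et al., 2017), linear transitions (Jin et al., 2020), and linear Bellman completeness (Golowich and Moitra, 2024; arXiv:2612.08768). Mhammedi et al. (2024) need only realizability of the class, but assume coverability and a simulator with resets.

**Arbitrary Dynamics.** The closest results concern state aggregation. Van Roy (2006) bounds the loss of on-policy TD fixed points, and Dong et al. (2019) prove regret bounds without restricting the transitions. Aggregation is the special case of our class with one-hot features. For a linear optimal state-value function, Weisz et al. (2021b) use a simulator and a number of queries exponential in the number of actions. Small misspecification makes linear critics exponentially hard to learn (Du et al., 2020).

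**Regularized RL.** Existing guarantees use a regularity condition on the exploration policy (Cai et al., 2019), completeness and eluder dimension (Zhao et al., 2025), or occupancy reweighting (van der Laan and Kallus, 2026).

**Exponentiated Values.** Todorov (2006, 2009) showed that exponentiating the value makes a special class of MDPs linear, and used linear FA in the new variable. In general stochastic MDPs the equation remains nonlinear. Grand-Clément and Petrik (2022) observed that the operator becomes concave, and derived convex programs for tabular robust MDPs. Proposition 3.1 applies their observation under FA. Our update adapts the barrier method of Abernethy et al. (2008) for online linear optimization.

## 3 PROBLEM FORMULATION, PROPOSED ALGORITHM, AND MAIN RESULTS

Section 3.1 fixes the setting, and Sections 3.2–3.4 state the results. Section 4 and Appendix A contain the proofs.

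### 3.1 Setup and Problem Formulation

Consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with initial state distribution $\nu$, and let $H:=1/(1-\gamma)$. Observed rewards have mean $r(s,a)$. Fix a temperature $\tau>0$ and known weights $\kappa(a|s)>0$. The return of a policy $\mu$ is

$$J(\mu):=\mathbb E\sum_{t\ge0}\gamma^t\Big[r(s_t,a_t)-\tau\log\frac{\mu(a_t|s_t)}{\kappa(a_t|s_t)}\Big].$$

Taking $\kappa\equiv1$ gives an entropy bonus, and taking $\kappa$ to be a policy gives a KL penalty. A *mixture* draws one policy at time zero and follows it, so its return is the average of the component returns.

For $f:\mathcal S\times\mathcal A\to\mathbb R$, define

$$V_f(s):=\tau\log\sum_a\kappa(a|s)e^{f(s,a)/\tau},\qquad \mu_f(a|s):=\kappa(a|s)e^{(f(s,a)-V_f(s))/\tau},\qquad Tf:=r+\gamma PV_f .$$

Define $T_\mu$ in the same way, with $\sum_a\mu(a|s)\big[f(s,a)-\tau\log\frac{\mu(a|s)}{\kappa(a|s)}\big]$ in place of $V_f(s)$. Both operators are monotone, adding a constant $c$ to their input adds $\gamma c$ to their output, and $T_\mu\le T$. Their fixed points are $Q_\mu$ and $Q_*$, and $\max_\mu J(\mu)=\nu^\top V_{Q_*}$.

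We write $\mathbb E_f$ for expectation with $(s,a)$ drawn from the normalized discounted occupancy measure of $\mu_f$ and $s'\sim P(\cdot|s,a)$. Every function $v$ on $\mathcal S$ satisfies the flow equation

$$\mathbb E_f[v(s)]=(1-\gamma)\nu^\top v+\gamma\,\mathbb E_f[v(s')].\tag{1}$$

By the definition of $\mu_f$, we have $J(\mu_f)=H\,\mathbb E_f[r-f+V_f(s)]$. Hence (1) gives

$$J(\mu_f)=\nu^\top V_f+H\,\mathbb E_f[Tf-f].\tag{2}$$

A function $g$ is a **certificate** if $Tg\ge g$ coordinate-wise. By (2), it guarantees $J(\mu_g)\ge\nu^\top V_g$.

**The function class.** Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior. Given features $\phi(s,a)\in\mathbb R^d$ and offsets $b(s,a)\in\mathbb R$, set

$$z_\theta:=b+\phi^\top\theta,\qquad f_\theta:=\tau\log z_\theta,\qquad \mathcal F:=\{f_\theta:\theta\in\Theta\}.$$

We require $z_\theta>0$ on $\Theta$. Let $M$ bound the absolute values of the observed rewards, of every $f_\theta$, and of every $V_{f_\theta}$. Our goal is to match the **best certified value**

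$$B:=\max\{\nu^\top V_g:\ g\in\mathcal F,\ Tg\ge g\}.$$

We assume that $\mathcal F$ contains a certificate, since otherwise there is nothing to match. The learner need not know one. If $Q_*\in\mathcal F$, then $B=\max_\mu J(\mu)$.

**Interaction.** Episode $k$ starts at $x_k\sim\nu$ and follows $\mu_k:=\mu_{f_k}$, where $f_k:=f_{\theta_k}$. It stops with probability $1-\gamma$ after each transition, so its expected length is $H$. From its last transition $(s_k,a_k,r_k,s_k')$ we form

$$\delta_k:=r_k+\gamma V_{f_k}(s_k')-f_k(s_k,a_k),\qquad h_k:=\delta_k\,\frac{\phi(s_k,a_k)}{z_{\theta_k}(s_k,a_k)}.\tag{3}$$

Since $\nabla_\theta f_\theta=\tau\phi/z_\theta$, the vector $\tau h_k$ is the usual TD semi-gradient. Given the past, $h_k$ has mean $h(\theta_k)$, where

$$h(\theta):=\mathbb E_{f_\theta}\big[(Tf_\theta-f_\theta)\,\phi/z_\theta\big].$$

### 3.2 The TD Direction and Soft Q-Learning

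With a known model, the search for the best certificate has no suboptimal local maxima.

**Proposition 3.1 (Convexity).** *The set $\{\theta\in\Theta:Tf_\theta\ge f_\theta\}$ is convex, and $\theta\mapsto\nu^\top V_{f_\theta}$ is concave.*

This program has one constraint per state-action pair, and each constraint involves an unknown expectation. The next result lets us use the constraints without ever testing them. For $x,y>0$, let $\mathrm{kl}(x,y):=x\log(x/y)-x+y\ge0$.

**Lemma 3.2 (TD Performance-Difference Lemma).** *For arbitrary $f$ and $g$, let $\rho:=e^{(g-f)/\tau}$ and $\bar\rho:=e^{(V_g-V_f)/\tau}$. Then*

$$H\,\mathbb E_f[(\rho-1)(Tf-f)]=\nu^\top V_g-J(\mu_f)+H\,\mathbb E_f[\rho\,(Tg-g)]+\tau\,\mathcal D,\tag{4}$$

*where*

$$\mathcal D:=\mathbb E_{s\sim\nu}\,\mathrm{kl}(1,\bar\rho(s))+\mathbb E_f\,\mathrm{kl}(\rho(s,a),1)+\gamma H\,\mathbb E_f\,\mathrm{kl}(\rho(s,a),\bar\rho(s'))\ \ge0 .$$

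*In particular, if $f_{\theta^\circ}\in\mathcal F$ is a certificate, then for every $\theta\in\Theta$,*

$$\nu^\top V_{f_{\theta^\circ}}-J(\mu_{f_\theta})\ \le\ H\,h(\theta)^\top(\theta^\circ-\theta).\tag{5}$$

**Remark 3.3 (Comparison with earlier identities).** The lemma of Kakade and Langford (2002) averages the learner's advantages over the *comparator's* state distribution, which is where coverage assumptions enter. In (4), every expectation is under the learner's own distribution. The term $\mathcal D$ is an entropic analogue of the quadratic form that makes on-policy TD stable for a fixed policy (Tsitsiklis and Van Roy, 1997).

**Theorem 3.4 (Soft Q-learning).** *Let $\Pi$ be the Euclidean projection onto $\Theta$. The following hold in every MDP.*

1. *The equation $\theta=\Pi(\theta+h(\theta))$ has a solution, and every solution satisfies $J(\mu_{f_\theta})\ge B$.*

2. *Suppose $Q_*\in\mathcal F$. Let $\theta_{k+1}=\Pi(\theta_k+\alpha_kh_k)$, with deterministic $\alpha_k>0$ such that $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Then, from any $\theta_0\in\Theta$, almost surely $f_k\to Q_*$ on all reachable pairs and $J(\mu_k)\to\max_\mu J(\mu)$.*

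### 3.3 Interior-Point Soft Q-Learning (IPSQ)

Euclidean steps can be slow, because $z_\theta$ may vary by a factor of $e^{2M/\tau}$ over $\Theta$. We therefore measure steps with a self-concordant barrier $R$ for $\Theta$, whose parameter we denote by $\vartheta$. Appendix A.3 lists the facts about barriers that we use. A barrier with $\vartheta\le d$ always exists (Lee and Yue, 2021). Three explicit cases are the following.

- **A box** has $\vartheta=2d$. One-hot features give tabular and aggregated critics. The features $\phi_i=e^{g_i/\tau}$ give soft maxima, with learned offsets, of arbitrary functions $g_1,\dots,g_d$.
- **A matrix interval** $\{0\preceq X\preceq cI\}$ of $n\times n$ symmetric matrices has $\vartheta=2n$. Here $z_X=b+\psi^\top X\psi$, with $b>0$ and arbitrary signed features $\psi$.
- **A Euclidean ball** has $\vartheta=1$ in every dimension.

---

**Algorithm 1: IPSQ**

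**Input:** class $\mathcal F$, barrier $R$, accuracy $\epsilon\in(0,HM]$, failure probability $p\in(0,1)$.

Set $\lambda=\dfrac{\epsilon}{60HM}$, $\ c=\dfrac{32H^2M^2\log(1/p)}{\epsilon}$, $\ \theta_0=\arg\min R$, and $y_0=0$.

**For** $k=0,1,2,\dots$

1. **Policy Evaluation:** Run one episode of $\mu_k$, compute (3), and set
$$y_{k+1}=y_k+\frac{\lambda}{3M}h_k,\qquad \theta_{k+1}=\theta_k-\nabla^2R(\theta_k)^{-1}\big(\nabla R(\theta_k)-y_{k+1}\big).$$

2. **Policy Improvement:** Set $\mu_{k+1}=\mu_{f_{k+1}}$.

3. **Certification:** Set $\hat J_k=V_{f_k}(x_k)+H\delta_k$ and
$$\ell_{k+1}=\frac{\sum_{i\le k}\hat J_i-c}{k+1}-\frac\epsilon4 .$$
Choose $j\in\{1,\dots,k+1\}$ maximizing $\ell_j$. Report $L_{k+1}=\ell_j$ and the uniform mixture $\hat\mu_{k+1}$ of $\mu_0,\dots,\mu_{j-1}$.

---

**Theorem 3.5 (IPSQ in arbitrary MDPs).** *Let $\Lambda:=2M/\tau+\log(60HM/\epsilon)$. The following hold in every MDP.*

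1. ***Conservative updates.** Each $\theta_k$ lies in the interior of $\Theta$, and $\mu_{k+1}(a|s)\ge(1-4\lambda)\mu_k(a|s)$ for all $(s,a)$.*

2. ***Regret.** For every $K\ge1$,*
$$\sum_{k<K}\mathbb E\,[B-J(\mu_k)]\le\frac{\epsilon K}{4}+\frac{180H^2M^2\vartheta\Lambda}{\epsilon}.$$

3. ***Monotone reliability.** The sequence $(L_k)$ is non-decreasing. With probability at least $1-p$, we have $J(\hat\mu_k)\ge L_k$ for all $k\ge1$.*

4. ***No stagnation.** The first index $N$ with $L_N\ge B-\epsilon$ satisfies*
$$\mathbb E\,N\le\frac{400H^2M^2\big(\vartheta\Lambda+\log(1/p)\big)}{\epsilon^2}.$$

The benchmark $B$ is large as soon as the class approximates the value of *one* good policy.

**Proposition 3.6 (One policy suffices).** *Let $\mu$ be any policy. Suppose $\|g-Q_\mu\|_\infty\le\epsilon_0$ and $g-(1+\gamma)H\epsilon_0\in\mathcal F$. Then*

$$B\ge J(\mu)-2H\epsilon_0 .$$

*If $\kappa\equiv1$, the same statement holds with $Q_\mu$ and $J(\mu)$ replaced by their unregularized versions.*

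When $b=0$, subtracting a constant from a critic only rescales $\theta$.

**Discussion.**

1. **No condition on the dynamics.** The bounds involve neither the number of states nor any coverage, mixing or completeness parameter. To our knowledge, this is the first polynomial guarantee for online RL in arbitrary stochastic MDPs with a general $d$-parameter critic beyond state aggregation.

2. **Computation.** Apart from evaluating the critic along the trajectory, each episode costs one Newton step. For the three explicit barriers, this takes $\mathrm{poly}(d)$ arithmetic operations.

3. **Small temperatures and RPI.** The dependence on $1/\tau$ is linear, although policies in the class may differ by likelihood ratios exponential in $1/\tau$. If $\kappa\equiv1$, then $V_f\ge\max_af$, so every function that RPI could produce from $\mathcal F$ is a certificate. The unregularized return is at least $J-\tau H\log|\mathcal A|$. Up to this term and $\epsilon$, IPSQ therefore matches the lower bound of every run of RPI on $\mathcal F$, without using the model.

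4. **Misspecification.** The loss $2H\epsilon_0$ has no factor depending on the dimension, and the algorithm does not need to know $\epsilon_0$.

### 3.4 Sharpness of the Link

The scale of our logarithm equals the temperature. A larger scale makes the link closer to linear on any fixed range of values, and we now determine what this costs.

Let $\kappa$ be a policy, let rewards be bounded by $M$, and let $\psi(s,a)\in\mathbb R^d$ satisfy $\|\psi\|_2\le1$. For an integer $m\ge1$, let $\mathcal F_m$ consist of the functions

$$2m\tau\log|\psi^\top w|,\qquad \|w\|_2^{2m}\le e^{M/\tau},$$

that are at least $-M$ everywhere. Let $B_m$ be the best certified value of $\mathcal F_m$.

**Theorem 3.7 (Exact dimension exponent).**

1. *Let $0<\epsilon\le\tau\le M$. In every MDP, $\tilde O\big(d^mH^2M^3/(\tau\epsilon^2)\big)$ episodes suffice to output $\hat\mu$ with $\mathbb EJ(\hat\mu)\ge B_m-\epsilon$. Here $\tilde O$ hides powers of $\log(2HM/\epsilon)$.*

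2. *Let $q\ge2m$ be a prime power and let $d=q^2+1$. Suppose*
$$n:=\Big\lfloor e^{-4}\Big(\frac{q+1}{2m}\Big)^{2m}\Big\rfloor\ge4,\qquad \epsilon=\tau\le\frac1{8m\log(q+1)}.$$
*There is a family of instances with $H=M=1$ and common features on which any algorithm guaranteeing $\mathbb EJ(\hat\mu)\ge B_m-\epsilon$ needs at least*
$$\frac{n}{32\,\epsilon^2(4+\log n)^2}$$
*episodes.*

For fixed $m$ and the largest permitted $\tau$, both bounds equal $d^m$ up to powers of $\log d$. The upper bound comes from Theorem 3.5 with $\vartheta=2d^m$. Hence no bound that is polynomial in the other parameters can replace $\vartheta$ there by a smaller power of $\vartheta$. Taking $m=\lfloor(q+1)/4\rfloor$ gives a lower bound of $2^{\Omega(\sqrt d)}$.

## 4 PROOF SKETCHES

We prove Lemma 3.2 in full and outline the two quantitative theorems.

**Proof of Lemma 3.2.** The definition of $\mu_f$ gives $\bar\rho(s)=\sum_a\mu_f(a|s)\rho(s,a)$. Write $\rho=\rho(s,a)$ and $\bar\rho'=\bar\rho(s')$. Then (1) yields

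$$\mathbb E_f[\rho]=(1-\gamma)\nu^\top\bar\rho+\gamma\,\mathbb E_f[\bar\rho'].\tag{6}$$

Since $g-f=\tau\log\rho$ and $V_g-V_f=\tau\log\bar\rho$,

$$Tf-f=(Tg-g)+\tau\big(\log\rho-\gamma P\log\bar\rho\big).\tag{7}$$

We also have the pointwise identity

$$\rho\log\rho-\gamma\rho\log\bar\rho'=(1-\gamma)\,\mathrm{kl}(\rho,1)+\gamma\,\mathrm{kl}(\rho,\bar\rho')+\big[\rho-\gamma\bar\rho'-(1-\gamma)\big].$$

By (6), the bracket has mean $(1-\gamma)(\nu^\top\bar\rho-1)$. Multiplying (7) by $H\rho$ and taking expectations therefore gives

$$H\,\mathbb E_f[\rho(Tf-f)]=H\,\mathbb E_f[\rho(Tg-g)]+\tau\,\mathbb E_f\mathrm{kl}(\rho,1)+\tau\gamma H\,\mathbb E_f\mathrm{kl}(\rho,\bar\rho')+\tau(\nu^\top\bar\rho-1).$$

Next, $\bar\rho-1=\log\bar\rho+\mathrm{kl}(1,\bar\rho)$, so the last term equals

$$\nu^\top V_g-\nu^\top V_f+\tau\,\mathbb E_{s\sim\nu}\mathrm{kl}(1,\bar\rho(s)).$$

Subtracting $H\,\mathbb E_f[Tf-f]=J(\mu_f)-\nu^\top V_f$, which is (2), proves (4).

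Finally, for $f=f_\theta$ and $g=f_{\theta^\circ}$, we have $\rho-1=\phi^\top(\theta^\circ-\theta)/z_\theta$. The left side of (4) is then $H\,h(\theta)^\top(\theta^\circ-\theta)$. If $g$ is a certificate, the last two terms of (4) are nonnegative, which gives (5). ∎

**Sketch of Proof of Theorem 3.5.** By (5), it suffices to have small regret against the linear gains $\theta\mapsto h_k^\top\theta$. The vectors $h_k$ can be exponentially large in the Euclidean norm. However, $z_\theta$ is positive on the barrier's local unit ball, which forces their local dual norm to be at most $3M$. The range $e^{2M/\tau}$ of the class then enters only through its logarithm. This gives a potential function with a drift bound, and optional stopping turns the drift into a bound on $\mathbb EN$.

**Sketch of Proof of Theorem 3.7.** The function $(\psi^\top w)^{2m}$ is linear in a positive semidefinite matrix of order $d^m$, so Theorem 3.5 applies with $\vartheta=2d^m$. Conversely, we pack about $d^m$ features so that each critic singles out one action. The learner must then search for the rewarding action.

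## 5 CONCLUSION

With a logarithmic link, the best certificate in a function class can be matched in any MDP, from on-policy TD errors and in polynomial time. The learner reports monotone lower bounds, as RPI does, and these bounds cannot stall more than $\epsilon$ below the best certified value.

The results have limits. They concern the regularized return and reach the unregularized one only at an additive cost of $\tau H\log|\mathcal A|$. The reported bounds hold from the initial distribution, not state by state, and the individual returns $J(\mu_k)$ need not increase. We have not optimized the dependence on $H$ and $1/\tau$, and specialized methods are faster for state aggregation. How well these critics fit practical tasks remains an empirical question.

## References

- Abernethy, Hazan, Rakhlin (2008). Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*.
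- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Bertsekas (2011). Approximate policy iteration: A survey and some new methods. *J. Control Theory Appl.*
- Cai, Yang, Lee, Wang (2019). Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027.
- *Computationally efficient reinforcement learning under linear Bellman completeness* (2026). arXiv:2612.08768.
- de Farias, Van Roy (2003). The linear programming approach to approximate dynamic programming. *Oper. Res.*
- Dong, Van Roy, Zhou (2019). Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.
- Du, Kakade, Wang, Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Eshwar, Thoppe, Barua, Gopalan, Dalal (2026). Monotone and conservative policy iteration beyond the tabular case. *AISTATS*. arXiv:2506.07134.
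- Golowich, Moitra (2024). Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. *COLT*.
- Gopalan, Thoppe (2025). Does DQN learn? *IEEE Trans. Autom. Control*.
- Grand-Clément, Petrik (2022). On the convex formulations of robust Markov decision processes. arXiv preprint; later in *Math. Oper. Res.*
- Jiang, Krishnamurthy, Agarwal, Langford, Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Kakade, Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kane, Liu, Lovett, Mahajan (2022). Computational-statistical gaps in reinforcement learning. arXiv:2202.05444.
- Lee, Yue (2021). Universal barrier is $n$-self-concordant. *Math. Oper. Res.*
- Mhammedi, Foster, Rakhlin (2024). The power of resets in online reinforcement learning. arXiv:2404.15417.
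- Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Nisan, Wigderson (1994). Hardness vs randomness. *J. Comput. Syst. Sci.*
- Petrik, Zilberstein (2010). Global optimization for value function approximation. arXiv:1006.2743.
- Robbins, Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.
- Todorov (2006). Linearly-solvable Markov decision problems. *NeurIPS*.
- Todorov (2009). Eigenfunction approximation methods for linearly-solvable optimal control problems. *IEEE ADPRL*.
- Tsitsiklis, Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Autom. Control*.
- van der Laan, Kallus (2026). Soft fitted Q-iteration without Bellman completeness: Occupancy reweighting and temperature annealing. arXiv:2512.23927.
- Van Roy (2006). Performance loss bounds for approximate value iteration with state aggregation. *Math. Oper. Res.*
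- Weisz, Amortila, Szepesvári (2021a). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.
- Weisz, Amortila, Janzer, Abbasi-Yadkori, Jiang, Szepesvári (2021b). On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*.
- Zhao, Ye, Xiong, Gu, Zhang (2025). Logarithmic regret for online KL-regularized reinforcement learning. *ICML*.

# Appendix

## A PROOFS

Throughout, $\mathbb E_k$ denotes expectation given episodes $0,\dots,k-1$.

### A.1 Proofs of Propositions 3.1 and 3.6

**Proof of Proposition 3.1.** The function $\bar z_\theta(s):=\sum_a\kappa(a|s)z_\theta(s,a)$ is positive and affine in $\theta$. Hence $V_{f_\theta}=\tau\log\bar z_\theta$ is concave in $\theta$. The constraint at $(s,a)$ is equivalent to

$$z_\theta(s,a)\le e^{r(s,a)/\tau}\prod_{s'}\bar z_\theta(s')^{\gamma P(s'|s,a)}.$$

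The left side is affine. The product is a weighted geometric mean of the $\bar z_\theta(s')$ and the constant $1$, the latter with weight $1-\gamma$. It is therefore concave, so the constraint defines a convex set. ∎

**Proof of Proposition 3.6.** We have

$$Tg\ge T_\mu g\ge Q_\mu-\gamma\epsilon_0\ge g-(1+\gamma)\epsilon_0.$$

With $t:=(1+\gamma)H\epsilon_0$, it follows that $T(g-t)=Tg-\gamma t\ge g-t$. Thus $g-t$ is a certificate, and

$$B\ge\nu^\top V_{Q_\mu}-\epsilon_0-t\ge J(\mu)-2H\epsilon_0.$$

If $\kappa\equiv1$, then $V_f(s)\ge\sum_a\mu(a|s)f(s,a)$ for every $f$. The same steps then apply with the unregularized evaluation operator, Q-function and return. ∎

### A.2 Proof of Theorem 3.4

**Statement 1.** The map $\theta\mapsto\Pi(\theta+h(\theta))$ is continuous, so Brouwer's theorem gives a fixed point. At any fixed point, $h(\theta)^\top(\theta'-\theta)\le0$ for all $\theta'\in\Theta$. Taking $\theta'$ to attain $B$ and applying (5) proves the claim.

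**Statement 2.** Every $\mu_f$ gives positive probability to every action. Their occupancy measures therefore have a common support $\mathcal R$, which is what we mean by the reachable pairs. Let

$$\Theta_*:=\{\theta\in\Theta:f_\theta=Q_*\text{ on }\mathcal R\}.$$

This set is nonempty. Each $\theta^\circ\in\Theta_*$ satisfies $Tf_{\theta^\circ}=f_{\theta^\circ}$ on $\mathcal R$ and $\nu^\top V_{f_{\theta^\circ}}=\max_\mu J(\mu)$. Hence (4) gives

$$h(\theta)^\top(\theta^\circ-\theta)\ge\chi(\theta):=\frac\tau H\,\mathbb E_{f_\theta}\mathrm{kl}\big(e^{(Q_*-f_\theta)/\tau},1\big).$$

The function $\chi$ is continuous and nonnegative, and it vanishes exactly on $\Theta_*$.

By compactness, $\|h_k\|_2\le G$ for some constant $G$. Since $\Pi$ is nonexpansive,

$$\mathbb E_k\|\theta_{k+1}-\theta^\circ\|_2^2\le\|\theta_k-\theta^\circ\|_2^2-2\alpha_k\chi(\theta_k)+\alpha_k^2G^2.$$

We use the theorem of Robbins and Siegmund (1971): if nonnegative adapted sequences satisfy $\mathbb E_kX_{k+1}\le X_k-Y_k+Z_k$ and $\sum Z_k<\infty$, then almost surely $X_k$ converges and $\sum Y_k<\infty$.

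Thus, almost surely, $\sum\alpha_k\chi(\theta_k)<\infty$, and $\|\theta_k-\theta^\circ\|_2$ converges for all $\theta^\circ$ in a countable dense subset of $\Theta_*$. By the triangle inequality, it then converges for all $\theta^\circ\in\Theta_*$.

Because $\sum\alpha_k=\infty$, we have $\liminf\chi(\theta_k)=0$. So a subsequence of $(\theta_k)$ converges to some $\theta_\infty\in\Theta_*$. The distance to $\theta_\infty$ converges, so the whole sequence tends to $\theta_\infty$. Equation (2) and continuity give $J(\mu_k)\to\max_\mu J(\mu)$. ∎

### A.3 Proof of Theorem 3.5

For $\theta$ in the interior of $\Theta$, let $\|v\|_\theta:=(v^\top\nabla^2R(\theta)v)^{1/2}$, and let $\|\cdot\|_\theta^*$ be its dual norm. We use the following standard facts (Nesterov, 2004, Chapter 4).

- **(F1)** If $\|v\|_\theta\le1$, then $\theta+v\in\Theta$.
- **(F2)** We have $\vartheta\ge1$, and $\nabla R(\theta)^\top(\theta'-\theta)\le\vartheta$ for every $\theta'\in\Theta$.
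- **(F3)** Let $\Phi$ be $R$ plus a linear function, and suppose $\beta:=\|\nabla\Phi(\theta)\|^*_\theta\le1/2$. Then
$$\Phi(\theta)-\min\Phi\le-\beta-\log(1-\beta)\le\beta^2.$$
Moreover, the Newton iterate $\theta^+=\theta-\nabla^2R(\theta)^{-1}\nabla\Phi(\theta)$ is interior, and $\|\nabla\Phi(\theta^+)\|^*_{\theta^+}\le\beta^2/(1-\beta)^2$.

Let $\Phi_k(\theta):=R(\theta)-y_k^\top\theta$ and $\eta:=\lambda/(3M)$. Note that $\lambda\le1/60$.

**Claim A.1.** *For all interior $\theta$ and all $(s,a)$, we have $\|\phi(s,a)\|_\theta^*\le z_\theta(s,a)$. Moreover, every $\theta_k$ is interior, and*

$$\|\nabla\Phi_k(\theta_k)\|^*_{\theta_k}\le\lambda,\qquad\|\nabla\Phi_{k+1}(\theta_k)\|^*_{\theta_k}\le2\lambda.\tag{8}$$

*Proof.* By (F1),

$$0<\min_{\|v\|_\theta\le1}z_{\theta+v}(s,a)=z_\theta(s,a)-\|\phi(s,a)\|^*_\theta,$$

which is the first assertion. Since $|\delta_k|\le3M$, it implies $\|\eta h_k\|^*_{\theta_k}\le\lambda$ whenever $\theta_k$ is interior.

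We prove (8) by induction, starting from $\nabla\Phi_0(\theta_0)=0$. The first inequality at $k$ implies the second, because $\nabla\Phi_{k+1}=\nabla\Phi_k-\eta h_k$. By (F3), $\theta_{k+1}$ is then interior, and

$$\|\nabla\Phi_{k+1}(\theta_{k+1})\|^*_{\theta_{k+1}}\le\frac{4\lambda^2}{(1-2\lambda)^2}\le\lambda.\qquad∎$$

**Claim A.2.** *Let $C:=180H^2M^2/\epsilon$. There are random variables $D_k\ge0$, determined by episodes $0,\dots,k-1$, such that $D_0\le\vartheta\Lambda$ and*

$$B-J(\mu_k)\le C\,(D_k-\mathbb E_kD_{k+1})+\epsilon/4.\tag{9}$$

*Proof.* Let $\theta^\circ$ attain $B$. It may lie on the boundary of $\Theta$, so we move it slightly inward. Set

$$\xi:=\lambda e^{-2M/\tau},\qquad u:=(1-\xi)\theta^\circ+\xi\theta_0,\qquad D_k:=\Phi_k(u)-\min\Phi_k .$$

By (F2), the derivative of $t\mapsto R(\theta_0+t(\theta^\circ-\theta_0))$ is at most $\vartheta/(1-t)$. Integrating over $[0,1-\xi]$ gives

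$$D_0=R(u)-R(\theta_0)\le\vartheta\log(1/\xi)=\vartheta\Lambda.$$

By (8) and (F3),

$$\min\Phi_k\le\Phi_k(\theta_k)=\Phi_{k+1}(\theta_k)+\eta h_k^\top\theta_k\le\min\Phi_{k+1}+4\lambda^2+\eta h_k^\top\theta_k.$$

Since $\Phi_{k+1}(u)=\Phi_k(u)-\eta h_k^\top u$, this gives

$$D_{k+1}\le D_k-\eta h_k^\top(u-\theta_k)+4\lambda^2.$$

All values of $z_\theta$ lie in $[e^{-M/\tau},e^{M/\tau}]$. Evaluating at $(s_k,a_k)$, we get

$$\eta\,|h_k^\top(\theta^\circ-u)|=\eta\,\xi\,|\delta_k|\,\frac{|z_{\theta^\circ}-z_{\theta_0}|}{z_{\theta_k}}\le\lambda\xi e^{2M/\tau}=\lambda^2.$$

Hence $D_{k+1}\le D_k-\eta h_k^\top(\theta^\circ-\theta_k)+5\lambda^2$. In particular, each $D_k$ is a bounded random variable. Taking $\mathbb E_k$ and using (5),

$$\mathbb E_kD_{k+1}\le D_k-\frac\eta H\big(B-J(\mu_k)\big)+5\lambda^2.$$

Since $H/\eta=C$ and $5\lambda^2C=\epsilon/4$, this is (9). ∎

We now prove the four statements.

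**Statement 1.** Claim A.1 shows that the iterates are interior and that

$$\|\theta_{k+1}-\theta_k\|_{\theta_k}=\|\nabla\Phi_{k+1}(\theta_k)\|^*_{\theta_k}\le2\lambda.$$

Its first assertion then gives $|z_{\theta_{k+1}}-z_{\theta_k}|\le2\lambda z_{\theta_k}$ at every pair. Since $\mu_k(\cdot|s)\propto\kappa(\cdot|s)z_{\theta_k}(s,\cdot)$,

$$\frac{\mu_{k+1}(a|s)}{\mu_k(a|s)}\ge\frac{1-2\lambda}{1+2\lambda}\ge1-4\lambda.$$

**Statement 2.** Take expectations in (9), sum over $k<K$, and use $D_K\ge0$.

**Statement 3.** The sequence $(L_k)$ is a running maximum, so it is non-decreasing. By (2), $\mathbb E_k\hat J_k=J(\mu_k)$. Also, $|\hat J_k|\le4HM$. With $t:=\epsilon/(32H^2M^2)$, Hoeffding's lemma shows that

$$\exp\Big(t\sum_{i<k}\big(\hat J_i-J(\mu_i)-\epsilon/4\big)\Big)$$

is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, with probability at least $1-p$ it stays below $1/p=e^{tc}$ for all $k$. On this event,

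$$\ell_j\le\frac1j\sum_{i<j}J(\mu_i)\qquad\text{for all }j\ge1.$$

The right side is the return of the uniform mixture of $\mu_0,\dots,\mu_{j-1}$, as required.

**Statement 4.** Let $S_k:=\sum_{i<k}(B-\hat J_i)$. By (9),

$$X_k:=S_k+CD_k-\epsilon k/4$$

is a supermartingale with $X_0\le C\vartheta\Lambda$.

For $1\le k<N$ we have $\ell_k<B-\epsilon$, which implies $S_k\ge3\epsilon k/4-c$. This inequality also holds at $k=0$.

Fix $n\ge1$ and let $N_n:=\min(N,n)$. Each increment of $S_k$ has absolute value at most $5HM$, and $\epsilon\le HM$. Applying the last inequality at $k=N_n-1$ gives

$$S_{N_n}\ge\tfrac34\epsilon N_n-c-6HM,\qquad\text{and hence}\qquad X_{N_n}\ge\tfrac12\epsilon N_n-c-6HM.$$

Optional stopping at the bounded time $N_n$ yields

$$\mathbb EN_n\le\frac2\epsilon\big(C\vartheta\Lambda+c+6HM\big)\le\frac{H^2M^2}{\epsilon^2}\big(360\,\vartheta\Lambda+64\log(1/p)+12\big).$$

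Since $\vartheta\Lambda\ge1$, letting $n\to\infty$ completes the proof. ∎

### A.4 Proof of Theorem 3.7

**Upper bound.** Let $\Psi:=\psi^{\otimes m}\in\mathbb R^{d^m}$, so that $\|\Psi\|_2\le1$. Put $\sigma:=e^{-\epsilon/(2\tau)}$ and $\zeta:=\sigma^\gamma-\sigma$. Since $\epsilon\le\tau$,

$$1\ge\zeta=\sigma\big(e^{\epsilon/(2H\tau)}-1\big)\ge\frac{\epsilon}{4H\tau}.$$

Consider the class $f_X=\tau\log z_X$, where

$$z_X:=\zeta e^{-M/\tau}+\Psi^\top X\Psi,\qquad0\preceq X\preceq e^{M/\tau}I.$$

It has the form of Section 3.1, with bound $M':=M+\tau\log(4H\tau/\epsilon)$. This also bounds $|V_{f_X}|$, because $\kappa$ is a policy. The barrier $-\log\det X-\log\det(e^{M/\tau}I-X)$ has $\vartheta=2d^m$.

Let $g=2m\tau\log|\psi^\top w|$ be a certificate in $\mathcal F_m$, and set $X:=\sigma\,w^{\otimes m}(w^{\otimes m})^\top$. This matrix is feasible, and $z_X=\zeta e^{-M/\tau}+\sigma e^{g/\tau}$. Since $g\ge-M$, we have $\sigma e^{g/\tau}\le z_X\le\sigma^\gamma e^{g/\tau}$. Equivalently,

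$$g-\epsilon/2\le f_X\le g-\gamma\epsilon/2.$$

It follows that

$$Tf_X\ge Tg-\gamma\epsilon/2\ge g-\gamma\epsilon/2\ge f_X.$$

So $f_X$ is a certificate, and the new class has best certified value at least $B_m-\epsilon/2$.

Run IPSQ on this class with accuracy $\epsilon/2$ for $K\ge960H^2M'^2\vartheta\Lambda/\epsilon^2$ episodes, where $\Lambda=2M'/\tau+\log(120HM'/\epsilon)$. By Statement 2 of Theorem 3.5, the uniform mixture of the $K$ policies has expected return at least $B_m-\epsilon$.

**Lower bound.** We combine nearly orthogonal features, as in Du et al. (2020), with the polynomial designs of Nisan and Wigderson (1994) and the averaging argument of Auer et al. (2002).

*Features.* Choose $n\le q^{2m}$ distinct polynomials of degree less than $2m$ over $\mathbb F_q$. Their graphs $G_1,\dots,G_n\subset\mathbb F_q^2$ have $q$ points each, and any two share at most $2m-1$ points. The unit vectors $\psi_i:=(\mathbf 1_{G_i},1)/\sqrt{q+1}\in\mathbb R^d$ therefore satisfy

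$$\frac1{q+1}\le\psi_i^\top\psi_j\le\frac{2m}{q+1}\qquad(i\ne j).$$

*Instances.* Take one state, $\gamma=0$, uniform $\kappa$, and $n$ actions with features $\psi_1,\dots,\psi_n$. Let

$$\Delta:=\tau(4+\log n)\le2m\tau\log\frac{q+1}{2m}\le\frac14 .$$

In instance $i$, rewards are Bernoulli, with mean $1/2+\Delta$ for action $i$ and mean $1/2$ for the others. In the auxiliary instance $0$, all means are $1/2$.

*A good certificate.* The vector $w_i:=e^{(1/2+\Delta)/(2m\tau)}\psi_i$ satisfies $\|w_i\|_2^{2m}\le e^{1/\tau}$. Its critic is

$$g_i(j)=\tfrac12+\Delta+2m\tau\log(\psi_i^\top\psi_j).$$

Thus $g_i(i)=1/2+\Delta$, while $1/4\le g_i(j)\le1/2$ for $j\ne i$. So $g_i\in\mathcal F_m$ is a certificate in instance $i$, and

$$B_m\ge\tfrac12+\Delta-\tau\log n=\tfrac12+4\tau .$$

*Good policies must find action $i$.* The entropy of a policy $\mu$ is at most $\log2+(1-\mu(i))\log n$. In instance $i$, therefore,

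$$J(\mu)=\tfrac12+\Delta\mu(i)-\tau\,\mathrm{KL}(\mu\|\kappa)\le\tfrac12+4\tau\mu(i)+\tau\log2.$$

Regard a mixture output as a random policy $\hat\mu$, and write $\mathbb E^{(i)}$ for expectation in instance $i$. The guarantee $\mathbb E^{(i)}J(\hat\mu)\ge B_m-\tau$ forces

$$\mathbb E^{(i)}\hat\mu(i)\ge\frac{3-\log2}{4}>\frac12.$$

*Change of measure.* Suppose the algorithm uses $K$ episodes, of which $K_i$ play action $i$. The divergence from $\mathrm{Bernoulli}(1/2)$ to $\mathrm{Bernoulli}(1/2+\Delta)$ is $-\tfrac12\log(1-4\Delta^2)\le4\Delta^2$. The chain rule and Pinsker's inequality give

$$\mathbb E^{(i)}\hat\mu(i)\le\mathbb E^{(0)}\hat\mu(i)+\sqrt{2\Delta^2\,\mathbb E^{(0)}K_i}.$$

Averaging over $i$ and applying Jensen's inequality,

$$\frac12\le\frac1n+\sqrt{\frac{2\Delta^2K}{n}}.$$

Since $n\ge4$, we conclude that $K\ge n/(32\Delta^2)$, which is the stated bound. ∎
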